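# A Two-Thirds Law for Head-of-Line Delay in Heterogeneous Wireless Networks

Claude

*Autonomous unpublished manuscript*

**Abstract.** A heterogeneous network (HetNet) can even out the backlogs of its pico cells by moving the cell boundaries, but each such move wastes some air time. We determine what this conflict costs near capacity. The model has Poisson arrivals, bounded files and non-interfering picos, at least two of which are bottlenecks. We assume that the capacity linear program is nondegenerate and that the rate ratios have continuous densities at the bottleneck thresholds, at most one of them zero. At load $1-\varepsilon$ we show that the least time-average head-of-line delay, over all non-anticipating schedules, is
$$\frac{\sigma^2}{2\varepsilon}+\Big(\Gamma(\tfrac43)\,(\sigma^2/2)^{1/3}\,\gamma+o(1)\Big)\varepsilon^{-2/3}.$$
The first term is that of a single pooled server. The constant $\gamma>0$ is the eigenvalue of a Hamilton–Jacobi operator, and for two bottleneck picos it is given by Airy functions. Both terms are attained by schedules that know the traffic law and associate each mobile once, on arrival. The converse allows handover and file splitting.

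## I. Introduction

In a HetNet down link, a macro base station (BS) shares time with a set of pico BSs, which can transmit in parallel. The scheduler controls the share of time given to the picos, through almost blank subframes (ABS). It also controls the range of each pico cell. Hanly, Liu and Whiting [1], building on [2], showed that capacity is the value of a continuous linear program (LP). It is achieved by a fixed ABS share and a fixed rate ratio threshold in each cell. They observed that adapting these controls should reduce delay.

If thresholds could be moved at no cost, the network could be run as one pooled server. With a continuum of locations, however, almost no mobile is indifferent between its two BSs. Shifting a threshold by $\theta$ moves traffic at a rate of order $\theta$, and wastes air time at a rate of order $\theta^2$. We ask how close to the pooled server such a network can come, and whether handing over mobiles that are already waiting brings it any closer. We measure delay by the age of the oldest mobile in the network.

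A rough calculation suggests the answer. Keeping the pico backlogs within $y$ of each other takes threshold shifts of order $1/y$, which waste $1/y^2$ seconds per second. A wasted second is felt for the rest of a busy period, whose length is of order $\varepsilon^{-2}$. The total cost $y+\varepsilon^{-2}y^{-2}$ is least when $y$ is of order $\varepsilon^{-2/3}$. Under the assumptions of Section II we prove that this order is right, find the exact constant, and show that handover does not improve it.

Resource pooling is well understood for finitely many traffic classes, see [3]–[6] and, recently, [7], [8]. Those optimality results concern the leading term. The finest bounds we know of are in [9], [10], where queue length costs are brought within $O(\log(1/\varepsilon))$ of a pooled lower bound. They use a polyhedral capacity region, along whose faces load can be shifted without waste. We know of no earlier determination of the second term for a continuum of classes.

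The trade between a quadratic control cost and a linear holding cost is familiar from power control [11] and dynamic pricing [12], and in the latter it also gives a cube root. In those problems the price of control is part of the model. Here it is random and is generated by the queue itself. Our achievability proof uses the drift method [6] with a perturbed test function [13]. The converse must also cope with schedules that see later arrivals before deciding how to serve a mobile.

Section II sets out the model and the main theorem. Section III proves achievability and the converse. Section IV evaluates the constant, and Section V concludes. Two analytic proofs are left to the appendices.

## II. Model and Preliminaries

### A. Model

The network is that of [1], with one macro BS and $L$ picos, and it starts empty. Mobiles arrive as a Poisson stream of rate $\lambda$, with i.i.d. locations and file sizes that are revealed on arrival. A mobile lies in one of the pico cells $1,\dots,L$, or in the region $0$ that only the macro covers.

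A mobile's file needs $m$ seconds from the macro or $p$ seconds from its pico, and may be split between them. Its rate ratio is $r=m/p$. Both $m$ and $p$ are bounded, and every pico cell has some traffic. The picos do not interfere with each other, and they are silent while the macro transmits.

A *schedule* is any non-anticipating, possibly randomized, rule for allocating time. We write $\mathcal F_t$ for the history up to time $t$. Let $A(t)$ be the age of the oldest mobile present at time $t$, with $A(t)=0$ if there is none.

**Definition 1.** The head-of-line delay of a schedule $\pi$ is
$$\mathcal D(\pi)=\limsup_{T\to\infty}\frac1T\,\mathbb E\int_0^T A(t)\,dt .$$

Let $Z(t)$ be the time from $t$ until all mobiles present at $t$ have left. Consider the pairs $t\le t'\le T$ for which some mobile that arrived by $t$ is present at $t'$. Measuring this set in two ways gives
$$\int_0^TA(t)\,dt=\int_0^T\min\{Z(t),T-t\}\,dt. \tag{1}$$

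We work in continuous time. The slotted schedules of [1] are a special case. Conversely, any schedule can be replayed one slot late, which by (1) adds at most two slots to $\mathcal D$. Theorem 1 below therefore holds for the slotted model too.

Let $\lambda^*$ be the capacity and put $\lambda=(1-\varepsilon)\lambda^*$. For a function $X$ of one mobile and an event $B$, write $\langle X;B\rangle=\lambda^*\mathbb E[X1_B]$ and $\langle X\rangle=\lambda^*\mathbb EX$.

**Assumption A.** There are $d\ge2$ and thresholds $\rho_1,\dots,\rho_d>0$ with $\sum_\ell\rho_\ell=1$, having the following property. Let the *nominal rule* send a mobile of cell $\ell\le d$ to its pico if $r>\rho_\ell$, send all mobiles of cells $\ell>d$ to their picos, and send the rest to the macro. At rate $\lambda^*$, this rule puts the same load $f$ on picos $1,\dots,d$, a load below $f$ on every other pico, and load $1-f$ on the macro.

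These are the optimality conditions for the continuous LP of [1], with strict complementarity. Picos $1,\dots,d$ are the bottlenecks.

**Assumption B.** For $1\le\ell\le d$, the measure $\langle p;\text{cell }\ell,\ r\in\cdot\,\rangle$ has a density $k_\ell(r)$ near $\rho_\ell$ that is continuous at $\rho_\ell$. At most one of the numbers $k_\ell=k_\ell(\rho_\ell)$ is zero.

Allowing one zero covers the corner solution of the LP in which one bottleneck pico carries its whole cell.

### B. The Pooled Queue

Let $e_1,\dots,e_d$ be the unit vectors of $\mathbb R^d$, let $\mathbf 1$ be their sum, and put $e_\ell=0$ for other $\ell$. If a mobile of cell $\ell$ receives a fraction $x$ of its file from the pico, its *load vector* is
$$J=xp\,e_\ell+(1-x)m\,\mathbf 1 .$$
Coordinate $j$ is the time that the mobile takes from the macro and pico $j$ together. Let $x^\circ,J^\circ$ be the nominal values. Assumption A gives $\langle J^\circ\rangle=\mathbf 1$.

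For $\theta\in\mathbb R^d$ with $\theta\cdot\mathbf 1=0$, and a mobile of a bottleneck cell $\ell$,
$$(\rho+\theta)\cdot(J-J^\circ)=(x-x^\circ)\,p\,(\rho_\ell+\theta_\ell-r). \tag{2}$$
For other mobiles the left side is nonnegative. Taking $\theta=0$ shows that the *waste* $\omega=\rho\cdot(J-J^\circ)$ is never negative. Define
$$w=\rho\cdot J^\circ,\qquad \sigma^2=\langle w^2\rangle,\qquad s_\ell^2=\langle p^2;\text{cell }\ell,\ r>\rho_\ell\rangle,\qquad \kappa=\Gamma(\tfrac43)(\sigma^2/2)^{1/3}.$$

The *pooled queue* is the M/G/1 queue fed by the same mobiles, with service times $w$. Its load is $1-\varepsilon$. We use the following standard facts about its workload $W(t)$, see [14].

- The mean time to empty from level $W$ is $W/\varepsilon$.
- For fixed $\varepsilon$, the number of arrivals so far in the current busy period has a second moment that is bounded in $t$.
- $W(t)$ increases stochastically to a limit $W_\infty$. As $\varepsilon\to0$, $\varepsilon W_\infty$ converges in law to an exponential variable of mean $\sigma^2/2$, and

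$$\mathbb EW_\infty=\frac{(1-\varepsilon)\sigma^2}{2\varepsilon},\qquad \mathbb E(W_\infty/\varepsilon)^{1/3}=(\kappa+o(1))\,\varepsilon^{-2/3}. \tag{3}$$

### C. An Eigenvalue Problem

Imbalances between cells live in $\mathcal Y=\mathbb R^d/\mathbb R\mathbf 1$. We regard a function on $\mathcal Y$ as a function on $\mathbb R^d$ that is constant along $\mathbf 1$, so its partial derivatives sum to zero. Put $K=\operatorname{diag}(k_\ell)$ and
$$g(y)=\max_\ell y_\ell-\rho\cdot y,\qquad q(\theta)=\tfrac12\sum_\ell k_\ell\theta_\ell^2,\qquad \mathcal H\phi=\tfrac12\sum_\ell s_\ell^2\,\partial_\ell^2\phi-q(\nabla\phi).$$

We give $\mathcal Y$ the norm defined by $\|y\|^2=\min_t\sum_\ell(y_\ell-t)^2/k_\ell$. If $k_j=0$, we set $t=y_j$ and omit term $j$. Differentiation shows that $\nu(y)=\nabla(\frac12\|y\|^2)$ satisfies
$$K\nu(y)=y\ \text{ in }\mathcal Y,\qquad \nu_\ell(y)\le0\ \text{ if }y_\ell=\min_jy_j. \tag{4}$$
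In particular $\frac12\|\cdot\|^2$ and $q$ are convex conjugates, with $q$ restricted to $\theta\cdot\mathbf 1=0$. Also $g(y)$ lies between two positive multiples of $\|y\|$.

Call $\phi:\mathcal Y\to\mathbb R$ *admissible* if it is smooth and convex, with bounded derivatives of orders one, two and three. Define
$$\gamma=\sup_{\phi\text{ admissible}}\ \inf_{y}\,(\mathcal H\phi+g)(y). \tag{5}$$

**Theorem 1.** *Under Assumptions A and B, $0<\gamma<\infty$, and as $\varepsilon\to0$,*
$$\inf_\pi\mathcal D(\pi)=\frac{\sigma^2}{2\varepsilon}+(\kappa\gamma+o(1))\,\varepsilon^{-2/3}.$$
*The same expansion holds if the infimum is restricted to schedules that assign each whole file to one BS on arrival and serve each BS first come first served (FCFS).*

This follows from Lemma 2 and Theorems 3 and 5. Throughout, $c$ and $C$ denote positive constants that do not depend on $\varepsilon$.

**Lemma 2.** *We have $0<\gamma<\infty$. For each $\delta>0$ there is a smooth convex $\phi\ge0$ on $\mathcal Y$, with bounded second and third derivatives, such that*
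$$\mathcal H\phi+g\le\gamma+\delta,\qquad |\nabla\phi(y)|\le C(1+\|y\|)^{1/2},\qquad \min\{\phi(y),\,y\cdot\nabla\phi(y)\}\ge c\|y\|^{3/2}-C .$$

**Proof:** See Appendix A.

## III. Delay Results

### A. The Achievability Result

Fix $\delta>0$ and take $\phi$ from Lemma 2. Let $Q_0$ and $Q_1,\dots,Q_L$ be the backlogs of the macro and the picos, in seconds, and let $Q_{\max}=\max_{1\le j\le L}Q_j$. Define $U\in\mathbb R_+^d$ by $U_\ell=Q_0+Q_\ell$, and put
$$b=\varepsilon^{-3/5},\qquad V=b+\rho\cdot U,\qquad a=(V/\varepsilon)^{1/3},\qquad z=U/a\in\mathcal Y,\qquad \theta=\nabla\phi(z)/a .$$
The schedule $\pi_\delta$ has two parts.

*Association.* A mobile arriving in a bottleneck cell $\ell$ joins the pico if $r>\rho_\ell+\theta_\ell$, and the macro otherwise. Other mobiles follow the nominal rule. The thresholds thus continue to sum to one.

*Time sharing.* The scheduler keeps a timetable of intervals and executes them in order. When an arrival increases $Q_0$, it appends a macro interval whose length is the increase. When an arrival increases $Q_{\max}$, it appends a pico interval in the same way. All nonempty picos transmit during a pico interval, and each BS serves FCFS.

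The timetable always holds $Q_0$ seconds of macro time and $Q_{\max}$ seconds of pico time. Hence $Z\le Q_0+Q_{\max}$.

**Theorem 3.** *Under Assumptions A and B, $\ \mathcal D(\pi_\delta)\le\sigma^2/(2\varepsilon)+\kappa(\gamma+\delta+o(1))\,\varepsilon^{-2/3}$.*

In this subsection, all $O(\cdot)$ and $o(\cdot)$ terms are uniform in $U\in\mathbb R_+^d$. Put $\zeta=1+\|z\|$. Since $\|U\|\le CV$ and $V\ge b$,
$$a\ge\varepsilon^{-8/15},\qquad a/V\le\varepsilon^{1/15},\qquad \zeta\le CV/a=C\varepsilon a^2,\qquad |\theta|\le C\zeta^{1/2}/a\le C\sqrt\varepsilon. \tag{6}$$

We first bound the backlogs that the association rule does not balance.

**Lemma 4.** *There is a process $N(t)\ge0$ with $\sup_t\mathbb EN(t)^3\le C$ such that, for small $\varepsilon$:*

1. *$Q_j\le Q_1+N$ for all $j>d$;*
2. *$Q_0\le CQ_{\max}+N$ whenever the macro is not transmitting.*

**Proof.** For each mobile let $p^j=p\,1\{\text{cell }j,\ r>\rho_j+\eta\}$ if $j\le d$, and $p^j=p\,1\{\text{cell }j\}$ if $j>d$. By Assumption A we can fix $\eta>0$ so that every $p^j$ has positive mean, and $\mathbb Ep^j<\mathbb Ep^1$ for $j>d$. By (6), for small $\varepsilon$ each mobile adds at least $p^j$ to $Q_j$. Choose $C_0$ with $\mathbb Em<C_0\mathbb Ep^j$ for all $j$.

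Consider the variables $m-C_0p^j$ for $1\le j\le L$, and $p^j-p^1$ for $j>d$. Let $N(t)$ be the largest sum of one of these variables over the last $n$ arrivals up to $t$, for any $n\ge0$. Each variable is bounded and has negative mean. So $N(t)$ has an exponential tail, uniformly in $t$ and $\varepsilon$.

For $j>d$, the quantity $(Q_j-Q_1)^+$ does not increase between arrivals, and an arrival raises $Q_j-Q_1$ by at most $p^j-p^1$. Lindley's recursion gives part 1.

Part 2 is trivial if the timetable is empty. Otherwise a pico interval is running at time $t$. It was appended at some time $t'$ by an arrival to some pico $j$, so $Q_j(t')=Q_{\max}(t')$. The gap $Q_{\max}-Q_j$ is nonnegative and does not increase between arrivals. Hence the pico time appended in $(t',t]$ is at least the work given to pico $j$ in $(t',t]$.

At time $t$, all earlier intervals are finished and no later one has begun. Summing over the arrivals in $(t',t]$,
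$$Q_0(t)\le\sum m\le C_0\sum p^j+N(t)\le C_0Q_{\max}(t)+N(t).\qquad\blacksquare$$

**Proof of Theorem 3.** Call a bottleneck pico *stalled* if it is empty while the macro is not transmitting. Let $I$ be the set of stalled picos. Between arrivals, $U_\ell$ is constant if $\ell\in I$ and falls at unit rate otherwise. The drift of a smooth function $F(U)$ is therefore
$$\mathcal LF=\nabla F\cdot\mu+\lambda\,\mathbb E\big[F(U+J)-F(U)-\nabla F\cdot J\big]+\sum_{\ell\in I}\partial_\ell F, \tag{7}$$
where the expectation is over one new mobile, and
$$\mu=\lambda\mathbb EJ-\mathbf 1=-\varepsilon\mathbf 1-(1-\varepsilon)\sum_{\ell\le d}\int_{\rho_\ell}^{\rho_\ell+\theta_\ell}(e_\ell-r\mathbf 1)\,k_\ell(r)\,dr .$$
Assumption B and (6) give
$$\rho\cdot\mu=-\varepsilon+q(\theta)+o(|\theta|^2)=O(\varepsilon),\qquad \mu=-K\theta+o(|\theta|)\ \text{ in }\mathcal Y. \tag{8}$$
Likewise $\mathbb E|J-J^\circ|=o(1)$ and $\mathbb E\omega=O(\varepsilon)$. Hence $\lambda\mathbb E(\rho\cdot J)^2=\sigma^2+O(\varepsilon)$.

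*Step 1: the main test function.* Take
$$F=\frac{V^2}{2\varepsilon}+a^3\phi(z),\qquad\text{so that}\qquad \nabla F=a^3(\rho+\theta)+\varepsilon^{-1}\big(\phi-\tfrac13z\cdot\nabla\phi\big)\rho .$$
The last bracket is $O(\zeta^{3/2})$, which is $O(\sqrt\varepsilon\,a\zeta)$ by (6). It follows that $|\nabla F|\le Ca^3$. Since $a^3|\theta|^2\le Ca\zeta$, (8) yields
$$\nabla F\cdot\mu=-V+a^3\big(q(\theta)-2q(\theta)\big)+o(a\zeta)=-V-a\,q(\nabla\phi)+o(a\zeta).$$

Next differentiate along the line $U+tJ$, writing $\bar J=\rho\cdot J$. The function $a^3$ is linear with slope $a^3\bar J/V$, and
$$\dot z=\frac Ja-\frac{\bar Jz}{3V},\qquad \ddot z=-\frac{2\bar JJ}{3aV}+\frac{4\bar J^2z}{9V^2}.$$
The second derivative of $a^3\phi(z)$ is therefore
$$a\Big[J^{\mathsf T}D^2\phi(z)J+O\big(\zeta a/V+(\zeta a/V)^2\big)\Big]=a\,J^{\mathsf T}D^2\phi(z)J+o(a\zeta),$$
because $\zeta a/V\le C$ and $a/V\to0$. Over one jump, $z$ moves by $O(1/a)$ and $a$ changes by a factor $1+O(1/V)$. Also $D^2\phi\,\mathbf 1=0$, so
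$$\lambda\mathbb E[J^{\mathsf T}D^2\phi J]=\sum_\ell s_\ell^2\partial_\ell^2\phi+o(1).$$
By Taylor's theorem, the middle term of (7) is $\sigma^2/(2\varepsilon)+\frac a2\sum_\ell s_\ell^2\partial_\ell^2\phi+o(a\zeta)$.

Lemma 2 gives $a\mathcal H\phi(z)\le(\gamma+\delta)a-g(U)$, and $V+g(U)\ge\max_\ell U_\ell$. Thus
$$\mathcal LF\le-\max_\ell U_\ell+\frac{\sigma^2}{2\varepsilon}+(\gamma+\delta)a+o\big(a+g(U)\big)+Ca^3\,1\{I\ne\emptyset\}. \tag{9}$$

*Step 2: stalls.* If $I\neq\emptyset$, then $Q_j\le C\|U\|$ for $1\le j\le d$. Lemma 4 then gives $V\le b+C(\|U\|+N)$, so one of three cases holds.

- $V\le3b$. Then $a^3\le 3b/\varepsilon$.
- $V\le C\|U\|$. Then $\|z\|\ge c\varepsilon a^2\ge ca^{1/8}$ by (6), so $a^5\le C\|z\|^{40}$.
- $V\le CN$. Then $a^3=Vb^{5/3}\le V^3\le CN^3$.

Hence
$$a^3\,1\{I\ne\emptyset\}\le\frac{3b}{\varepsilon}1\{I\ne\emptyset\}+Ca^{-2}\|z\|^{40}+CN^3. \tag{10}$$

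Two further test functions cancel the first two terms. Since waste is nonnegative,
$$\mathcal LV\ge-\varepsilon+(\min_\ell\rho_\ell)\,1\{I\ne\emptyset\}. \tag{11}$$
For $\Lambda=\|z\|^{42}$ we have
$$\nabla\Lambda=42\|z\|^{40}\nu(z)/a-14\|z\|^{42}\rho/V.$$
A stalled coordinate is a smallest coordinate of $U$, so by (4) the last term of (7) is nonpositive. By (4), (6) and (8),
$$\nabla\Lambda\cdot\mu=a^{-2}\big(-42\|z\|^{40}\,z\cdot\nabla\phi+o(\zeta^{83/2})\big).$$
The formulas for $\dot z$ and $\ddot z$ show that the middle term of (7) is $O(a^{-2}\zeta^{40})$. As $z\cdot\nabla\phi\ge c\|z\|^{3/2}-C$, for small $\varepsilon$ we obtain
$$\mathcal L\Lambda\le a^{-2}\big(C-\|z\|^{40}\big). \tag{12}$$

*Step 3: averaging.* Let $\tilde F=F+C_1\Lambda-C_1bV/\varepsilon$, with $C_1$ a large constant. For fixed $\varepsilon$ this function is bounded below. By (10)–(12), it satisfies (9) with the last term replaced by $C(b+N^3)$.

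The process $\rho\cdot U$ is nonnegative, jumps by at least $w$, and falls at rate at most one. So $\rho\cdot U\ge W$. The excess $X=\max_\ell U_\ell-W$ is then the sum of the nonnegative terms $\rho\cdot U-W$ and $g(U)$. By subadditivity of the cube root and Young's inequality,
$$a\le(W/\varepsilon)^{1/3}+\big((b+X)/\varepsilon\big)^{1/3}\le(W/\varepsilon)^{1/3}+\varepsilon^{1/5}X+2b .$$
Therefore
$$\mathcal L\tilde F\le-(1-o(1))X+\Big(\frac{\sigma^2}{2\varepsilon}-W\Big)+(\gamma+\delta+o(1))\Big(\frac W\varepsilon\Big)^{1/3}+C(b+N^3).$$

Dynkin's formula applies, because $\tilde F$ and its gradient grow polynomially and $|U(t)|$ is at most a constant times the number of arrivals. Integrate over $[0,T]$, divide by $T$, and use (3) and $b=o(\varepsilon^{-2/3})$. This gives
$$\limsup_{T\to\infty}\frac1T\,\mathbb E\int_0^TX\,dt\le\kappa(\gamma+\delta+o(1))\,\varepsilon^{-2/3}.$$
Finally $Z\le W+X+N$ by Lemma 4, and (1) completes the proof. $\blacksquare$

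### B. Converse

We now allow any schedule, including those that postpone association, hand mobiles over or split files.

**Theorem 5.** *Under Assumptions A and B, $\ \inf_\pi\mathcal D(\pi)\ge\sigma^2/(2\varepsilon)+(\kappa\gamma-o(1))\,\varepsilon^{-2/3}$.*

We may assume $\mathcal D(\pi)<\infty$, so that every mobile leaves almost surely. Let $t_i$, $J_i$ and $\omega_i$ be the arrival time, eventual load vector and waste of mobile $i$. If $W(t)>0$, let $[\underline t,\overline t]$ be the busy period of the pooled queue that contains $t$, and put
$$Y(t)=\sum_{\underline t\le t_i\le t}J_i\in\mathcal Y,\qquad \Delta(t)=\sum_{\underline t\le t_i\le t}\omega_i .$$
If $W(t)=0$, set both to zero and put $\overline t=t$.

**Lemma 6.** *For fixed $\varepsilon$, as $T\to\infty$,*
$$\mathbb E\int_0^TA\,dt\ \ge\ \mathbb E\int_0^T\big(W+g(Y)\big)\,dt+\mathbb E\sum_{t_i\le T}\omega_i(\overline{t_i}-t_i)-o(T).$$

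**Proof.** The mobiles that arrive in $[\underline t,t]$ are served within $[\underline t,t+Z(t)]$. The macro and pico $\ell$ never transmit together, so $t-\underline t+Z(t)\ge\sum_iJ_{i,\ell}$ for each $\ell\le d$, the sum being over those mobiles. Maximizing over $\ell$ gives
$$Z\ge W+\Delta+g(Y).$$
The right side is at most a constant times the number of arrivals in $[\underline t,t]$, so its second moment is bounded in $t$. Truncating it at $T-t$, as in (1), therefore loses only $o(T)$.

Also $\int_0^T\Delta\,dt=\sum_{t_i\le T}\omega_i(\overline{t_i}-t_i)-\Delta(T)(\overline T-T)$. The last term has mean bounded in $T$, by the facts in Section II-B. $\blacksquare$

The lemma charges a schedule for both imbalance and waste. We compare the two over a block of time that is long for the imbalance but short for $W$. One difficulty is that $Y(t)$ is not $\mathcal F_t$-measurable. We handle it by cutting the block into windows that are much longer than a typical delay.

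**Proof of Theorem 5.** Fix $0<\gamma'<\gamma$ and an admissible $\phi$ with $\mathcal H\phi+g\ge\gamma'$. It suffices to treat a sequence $\varepsilon\to0$ and schedules $\pi=\pi(\varepsilon)$ with $\mathcal D(\pi)\le\sigma^2/(2\varepsilon)+C\varepsilon^{-2/3}$.

*Step 1: a random block.* Let $h=\varepsilon^{-5/4}$ and $n=\lceil\varepsilon^{-1/6}\rceil$. Take $T_0$ uniform on $[0,T]$, independent of everything else, and include it in $\mathcal F_0$. Put $T_j=T_0+jh$, and call $(T_{j-1},T_j]$ window $j$. If $T=T(\varepsilon)$ is large enough, Lemma 6 and (3) give
$$\mathbb E\Big[\frac1n\sum_{j=0}^{n-1}g(Y(T_j))+\frac1{nh}\sum_{T_0<t_i\le T_n}\omega_i(\overline{t_i}-t_i)\Big]\le\mathcal D(\pi)-\frac{\sigma^2}{2\varepsilon}+C. \tag{13}$$
For large $T$ we also have, for $0\le j\le n$,
$$\mathbb E\,g(Y(T_j))\le C\varepsilon^{-2/3},\qquad \mathbb P\{Z(T_j)>h\}\le C/(\varepsilon h). \tag{14}$$
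The first bound comes from Lemma 6, and the second from (1) and Markov's inequality. We take $T$ so large that, in addition, $\varepsilon W(T_0)$ has the same exponential limit law as $\varepsilon W_\infty$.

Let $\Omega_1$ be the event that $W>0$ throughout $[T_0,T_{n+1}]$. This interval has length $O(\varepsilon^{-17/12})$. By Doob's inequality, the net input to the pooled queue stays $o(1/\varepsilon)$ on it, in probability. Hence $\mathbb P(\Omega_1)\to1$, and $W(T_{n+1})/W(T_0)\to1$ in probability.

Let $\Omega_2$ be the event that $Z(T_j)\le h$ for all $0\le j\le n$. Since $n/(\varepsilon h)\to0$, (14) gives $\mathbb P(\Omega_2)\to1$.

Put $a=(W(T_0)/\varepsilon)^{1/3}$ and $u=h/a^2$. The estimates in Steps 2 and 3 are conditional on $\mathcal F_{T_0}$. They are uniform for $\varepsilon W(T_0)$ in compact subsets of $(0,\infty)$, which is enough for statements in probability. On such sets $u\asymp\varepsilon^{1/12}$, so
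$$u\to0,\qquad nu\to\infty,\qquad h/a\to\infty .$$

*Step 2: an adapted process.* For a mobile of window $j$, let $\hat J_i=J_i$ if it has left by $T_{j+1}$, and $\hat J_i=J_i^\circ$ otherwise. Summing over window $j$, put
$$\xi_j=\sum J_i^\circ,\qquad \eta_j=\sum(\hat J_i-J_i^\circ).$$
Let $\hat Y_0=Y(T_0)1\{Z(T_0)\le h\}$ and $\hat Y_j=\hat Y_{j-1}+\xi_j+\eta_j$. Then $\hat Y_j$ is known at time $T_{j+1}$. On $\Omega_1\cap\Omega_2$ it equals $Y(T_j)$ for all $j\le n$. Define
$$z_j=(\hat Y_j+\xi_{j+1})/a,\qquad z_j'=z_{j-1}+\xi_{j+1}/a,\qquad\text{so that}\qquad z_j=z_j'+\eta_j/a .$$

Now $z_{j-1}$ is $\mathcal F_{T_j}$-measurable, while $\xi_{j+1}$ is independent of $\mathcal F_{T_j}$. In $\mathcal Y$, the compound Poisson vector $\xi_{j+1}$ has mean zero and fourth moment $O(h^2)$. Taylor's theorem gives
$$\phi(z_j')-\phi(z_{j-1})=\frac u2\sum_\ell s_\ell^2\,\partial_\ell^2\phi(z_{j-1})+M_j+R_j. \tag{15}$$
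Here $M_j$ is the linear term plus the centred quadratic term. The $M_j$ are martingale differences with $\mathbb EM_j^2\le Cu$, and $\mathbb E|R_j|\le C(u^{3/2}+\varepsilon u)=o(u)$.

*Step 3: the price of steering.* Let $G_j(\theta)$ be the sum of $p\,|\rho_\ell+\theta_\ell-r|$ over those mobiles of window $j$ that lie in a bottleneck cell $\ell$ and have $r$ between $\rho_\ell$ and $\rho_\ell+\theta_\ell$. By (2),
$$(\rho+\theta)\cdot\eta_j\ge-G_j(\theta)\qquad\text{whenever }\theta\cdot\mathbf 1=0. \tag{16}$$

Let $H_\ell^\pm(x)$ be the sum of $p$ over the window's mobiles in cell $\ell$ with $r$ between $\rho_\ell$ and $\rho_\ell\pm x$. Then $G_j(\theta)=\sum_\ell\int_0^{|\theta_\ell|}H_\ell^\pm(x)\,dx$, the sign being that of $\theta_\ell$. For $x\le C/a$, the variable $H^\pm_\ell(x)$ has mean $hx(k_\ell+o(1))$ and variance at most $Chx$. Integrating its mean absolute deviation gives
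$$\mathbb E\sup_{|\theta|\le C/a}\big|G_j(\theta)-hq(\theta)\big|\le Ca^{-1}(h/a)^{1/2}+o(h/a^2)=o(u). \tag{17}$$

Take $\theta=\nabla\phi(z_j')/a$. Convexity gives $\phi(z_j)-\phi(z_j')\ge\theta\cdot\eta_j$, however large $\eta_j$ may be. Also $hq(\theta)=u\,q(\nabla\phi(z_j'))$.

Both $q(\nabla\phi)$ and $g$ are Lipschitz. So we may replace $z_j'$ by $z_{j-1}$ in the first, and $z_{j-1}$ by $\hat Y_{j-1}/a$ in the second, with mean error $O(\sqrt u)$. Combining (15)–(17) with $\mathcal H\phi+g\ge\gamma'$, we get
$$\rho\cdot\eta_j+\frac ua\,g(\hat Y_{j-1})\ \ge\ u\gamma'+\phi(z_{j-1})-\phi(z_j)+M_j+R_j',\qquad \mathbb E|R_j'|=o(u).$$

Sum over $1\le j\le n$ and divide by $nu$. The martingale term then has variance $O(1/(nu))$. By (14), $z_0$ and $z_n$ are bounded in probability, so the telescoping term also vanishes. Thus
$$\frac1a\Big[\frac1n\sum_{j=0}^{n-1}g(\hat Y_j)+\frac{a^3}{nh}\sum_{j=1}^n\rho\cdot\eta_j\Big]\ \ge\ \gamma'-o_{\mathbb P}(1). \tag{18}$$

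*Step 4: the price of waste.* Define the nonnegative random variable
$$\Theta=\frac1n\sum_{j=0}^{n-1}g(Y(T_j))+1_{\Omega_1}\frac{W(T_{n+1})}{\varepsilon\,nh}\sum_{j=1}^n\rho\cdot\eta_j .$$
The sum $\sum_j\rho\cdot\eta_j$ lies between zero and the total waste of the mobiles arriving in $(T_0,T_n]$. Both this sum and $\Omega_1$ are known at time $T_{n+1}$.

On $\Omega_1$, each of those mobiles has $\overline{t_i}-t_i\ge\overline{T_{n+1}}-T_{n+1}$. The conditional mean of this last quantity, given $\mathcal F_{T_{n+1}}$, is $W(T_{n+1})/\varepsilon$. So $\mathbb E\Theta$ is at most the left side of (13).

On the other hand, $W(T_{n+1})/\varepsilon=a^3(1+o_{\mathbb P}(1))$, so (18) gives $\Theta/a\ge\gamma'-o_{\mathbb P}(1)$. The variable $\varepsilon^{2/3}a=(\varepsilon W(T_0))^{1/3}$ converges in law to a limit with mean $\kappa$. Fatou's lemma yields $\liminf\varepsilon^{2/3}\mathbb E\Theta\ge\kappa\gamma'$. Letting $\gamma'\uparrow\gamma$ completes the proof. $\blacksquare$

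## IV. Evaluating the Constant

Let $\mathrm{Ai}$ be the Airy function. Let $-\beta_0$ and $-\beta_1$ be the largest zeros of $\mathrm{Ai}$ and $\mathrm{Ai}'$, so that $\beta_0\approx2.3381$ and $\beta_1\approx1.0188$.

For $\alpha_1,\alpha_2>0$, let $E(\alpha_1,\alpha_2)$ be the lowest eigenvalue of $-d^2/dy^2+\alpha_1y^++\alpha_2y^-$ on the line. Matching the two decaying solutions at the origin shows that it is the least positive root of
$$\sum_{i=1}^2\alpha_i^{1/3}\,\frac{\mathrm{Ai}'(-E\alpha_i^{-2/3})}{\mathrm{Ai}(-E\alpha_i^{-2/3})}=0. \tag{19}$$

**Theorem 7.**

1. *If $d=2$, put $s^2=s_1^2+s_2^2$ and $k=k_1+k_2$. Then $\gamma=\big(s^4/(2k)\big)^{1/3}E(\rho_1,\rho_2)$. For $\rho_1=\rho_2$ this equals $\frac12\beta_1(s^4/k)^{1/3}$.*
2. *If all $k_\ell>0$, then $\gamma\le\beta_0\sum_{\ell\le d}\big(\rho_\ell^2s_\ell^4/(2k_\ell)\big)^{1/3}$.*
3. *For $d$ identical bottleneck cells, the bound in part 2 is asymptotically exact: $\gamma\sim\beta_0\big(d\,s_1^4/(2k_1)\big)^{1/3}$ as $d\to\infty$.*

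**Proof:** See Appendix B.

As an example, take two equally loaded cells and no traffic outside them, with $p=1$ and $r$ uniform on $[\frac14,\frac34]$. Then $\rho_\ell=\frac12$, $\lambda^*=k_\ell=\frac{16}7$, $s_\ell^2=\frac47$ and $\sigma^2=\frac{19}{42}$. The two terms of Theorem 1 are about $0.226\,\varepsilon^{-1}$ and $0.183\,\varepsilon^{-2/3}$. At 99% load the second is still 17% of the first.

The fixed thresholds of [1] already lose in the first term, however the ABS share is adapted. Under the nominal rule, $Z$ dominates the M/G/1 workload with service times $J_\ell^\circ$, for each $\ell\le d$. Let $s_0^2=\langle m^2;\text{sent to the macro}\rangle$. Arguing as in Lemma 6,
$$\mathcal D\ge\frac{(1-\varepsilon)\,(s_0^2+\max_\ell s_\ell^2)}{2\varepsilon}.$$
The optimal coefficient $\sigma^2=s_0^2+\sum_\ell\rho_\ell^2s_\ell^2$ is strictly smaller than $s_0^2+\max_\ell s_\ell^2$.

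## V. Conclusions

Under Assumptions A and B, the best head-of-line delay of a HetNet exceeds that of its pooled server by $(\kappa\gamma+o(1))\varepsilon^{-2/3}$. The constant depends on the traffic density at the cell boundaries, which plays no part in the first term. Small shifts of the rate ratio thresholds, applied on arrival, attain both terms, so handover can improve only smaller terms.

The result does not cover mean sojourn time, which size-based priorities can reduce further. Nor does it cover the on-off model of [1], in which the picos interfere.

## Appendix A: Proof of Lemma 2

For small $t>0$, consider the admissible function $\phi=t(1+\|y\|^2)^{1/2}$. The second-order part of $\mathcal H\phi$ is nonnegative, and is at least $ct$ on the unit ball. Also $q(\nabla\phi)\le Ct^2$ and $g\ge c\|y\|$. Hence $\gamma>0$.

Let $\Sigma=\operatorname{diag}(s_\ell^2)$, and let $\psi$ be smooth and compactly supported on $\mathcal Y$, with $\int\psi^2=1$. Integration by parts and conjugacy give
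$$\int(\mathcal H\phi+g)\psi^2=\int\big[-\psi\nabla\phi\cdot\Sigma\nabla\psi-q(\psi\nabla\phi)+g\psi^2\big]\le\int\big[\tfrac12\|\Sigma\nabla\psi\|^2+g\psi^2\big]=:\mathcal E(\psi). \tag{20}$$
So $\gamma\le\mathcal E(\psi)<\infty$.

We construct the required function by the vanishing discount method. Mollify $g$ to obtain a convex Lipschitz $\tilde g$ with bounded Hessian and $g\le\tilde g\le g+\delta$. Let $B$ be the image in $\mathcal Y$ of a Brownian motion with covariance $\Sigma$. For $\alpha>0$ put
$$\phi_\alpha(y)=\inf_v\ \mathbb E\int_0^\infty e^{-\alpha t}\big[\tilde g(y_t)+\tfrac12\|v_t\|^2\big]dt,\qquad dy_t=v_t\,dt+dB_t,\quad y_0=y,$$
where $v$ ranges over adapted controls. This function is finite, nonnegative, convex and Lipschitz.

Starting from $y\pm x$ with control $v_t\mp xe^{-t}$ produces the path $y_t\pm xe^{-t}$. Hence
$$\phi_\alpha(y+x)+\phi_\alpha(y-x)-2\phi_\alpha(y)\le C\|x\|^2,$$
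with $C$ independent of $\alpha$. Together with convexity, this makes $\nabla\phi_\alpha$ Lipschitz, uniformly in $\alpha$.

The value function of a discounted control problem is a viscosity solution of its dynamic programming equation [15, Ch. 4]. Here that equation is
$$\alpha\phi_\alpha=\mathcal H\phi_\alpha+\tilde g. \tag{21}$$
It therefore holds wherever $\phi_\alpha$ is twice differentiable, and so almost everywhere.

By convexity and continuity, $\alpha\phi_\alpha\ge\tilde g-q(\nabla\phi_\alpha)$ everywhere. As $\nabla\phi_\alpha$ is bounded, $\phi_\alpha$ tends to infinity and has a minimizer $y_\alpha$. Moreover $\gamma_\alpha:=\alpha\phi_\alpha(y_\alpha)\ge g(y_\alpha)$.

By (21), $\mathcal H\phi_\alpha+g\ge\gamma_\alpha-\delta$ almost everywhere. Mollifications of $\phi_\alpha$ are admissible. By Jensen's inequality for $q$, they satisfy the same bound up to an arbitrarily small error. So $\gamma_\alpha\le\gamma+\delta$, and the points $y_\alpha$ are bounded.

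Along a sequence $\alpha\to0$, the functions $\phi_\alpha-\phi_\alpha(y_\alpha)$ therefore converge locally in $C^1$, and their Hessians converge weakly. The limit $\phi_0$ is convex and nonnegative, with bounded Hessian. It satisfies $\mathcal H\phi_0+\tilde g=\gamma_0$ almost everywhere, for some $\gamma_0\le\gamma+\delta$.

Let $\phi$ be a mollification of $\phi_0$. Its second and third derivatives are bounded. Since $\nabla\phi_0$ is Lipschitz, the gap in Jensen's inequality for $q$ tends to zero uniformly with the mollification radius. So we can arrange $|\mathcal H\phi+\tilde g-\gamma_0|\le\delta$ everywhere. Then $\mathcal H\phi+g\le\gamma+2\delta$ and $q(\nabla\phi)=g+O(1)$. In particular $|\nabla\phi(y)|\asymp\|y\|^{1/2}$ for large $\|y\|$.

From such a $y$, follow the path of steepest descent for a length $\|y\|/2$. Along it $\phi$ falls by at least $c\|y\|^{3/2}$. Since $\phi\ge0$, we get $\phi(y)\ge c\|y\|^{3/2}-C$. Convexity gives $y\cdot\nabla\phi(y)\ge\phi(y)-\phi(0)$. Replacing $\delta$ by $\delta/2$ proves the lemma. $\blacksquare$

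## Appendix B: Proof of Theorem 7

Suppose there is $\chi>0$ such that $K\theta=\chi\Sigma\theta$ in $\mathcal Y$ whenever $\theta\cdot\mathbf 1=0$. This holds for $d=2$, with $\chi=k/s^2$, and it holds for identical cells. We use the Hopf–Cole substitution. Take $\phi$ from Lemma 2 and $\psi$ proportional to $e^{-\chi\phi}$. Then $\psi$ decays fast enough for (20) to apply, and (20) is an equality. So $\mathcal E(\psi)\le\gamma+\delta$, and hence
$$\gamma=\inf_\psi\mathcal E(\psi). \tag{22}$$

*Part 1.* In the coordinate $y=y_2-y_1$,
$$\mathcal E(\psi)=\int\Big[\frac{s^4}{2k}\psi'^2+(\rho_1y^++\rho_2y^-)\psi^2\Big]dy .$$
Rescaling $y$ gives the formula. By (19), $E(\frac12,\frac12)=2^{-2/3}\beta_1$.

*Part 2.* Let $\phi$ be admissible. Integrate $\mathcal H\phi+g$ against a product density $\prod_\ell\psi_\ell(y_\ell)^2$ on $(-\infty,0]^d$, with $\psi_\ell(0)=0$. On this orthant $g\le\sum_\ell\rho_\ell|y_\ell|$. Integrating by parts and completing the square in each coordinate gives
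$$\gamma\le\sum_\ell\int_{-\infty}^0\Big[\frac{s_\ell^4}{2k_\ell}\psi_\ell'^2+\rho_\ell|y|\psi_\ell^2\Big]dy .$$
Each integral is minimized by a shifted and rescaled Airy function, with value $\beta_0\big(\rho_\ell^2s_\ell^4/(2k_\ell)\big)^{1/3}$.

*Part 3.* Here $\rho_\ell=1/d$ and $\mathcal E(\psi)=\int[\varsigma\sum_\ell(\partial_\ell\psi)^2+g\psi^2]$, where $\varsigma=s_1^4/(2k_1)$. Put $x_\ell=y_\ell-\max_{j\ne\ell}y_j$. Then $\sum_\ell x_\ell^-=d\,g$. The sum $\sum_\ell x_\ell^+$ is the gap between the two largest coordinates, which is at most $2g$. So for $0<t<1$,
$$g\ge\sum_\ell\Big[\frac t2\,x_\ell^++\frac{1-t}d\,x_\ell^-\Big].$$
Along a line in direction $e_\ell$, the coordinate $x_\ell$ moves at unit speed. Apply the one-dimensional eigenvalue bound on each such line, and sum over $\ell$. By (22),
$$\gamma\ge d\,\varsigma^{1/3}E\Big(\frac t2,\frac{1-t}d\Big)=(d\varsigma)^{1/3}(1-t)^{2/3}\,E\Big(\frac{td}{2(1-t)},1\Big).$$
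By (19), $E(\alpha,1)\to\beta_0$ as $\alpha\to\infty$. Letting $d\to\infty$ and then $t\to0$ matches the bound of part 2. $\blacksquare$
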